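\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\emin}{\mathfrak{e}_{\min}}
\newcommand{\emax}{\mathfrak{e}_{\max}}
\newcommand{\NOR}{\mathrm{NOR}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\less}{\mathrm{less}}
\newcommand{\up}[1]{\langle #1\rangle}

\begin{document}

\title{Expressive Power of Reduction Orders:\\ Floating-Point Neural Networks with Frozen Weights Are Universal}
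\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universality theorems for floating-point neural networks fix the reduction order and then construct weights for the target function. A deployed network is in the opposite position: its weights are frozen, and the order is chosen afterwards. In this work, we ask which functions a frozen network can compute when only the order of its last sum changes. We first characterize these functions for wide layers of independent, symmetrically distributed neurons. Under mild conditions, the order alone represents every floating-point function exactly if and only if the neurons distinguish the inputs. We next prove that if some binary attributes are linearly decodable from a wide last hidden layer, trained or not, then every Boolean formula in these attributes is computed by some order, at a width nearly linear in the size of the formula. Finally, we keep ordinary pairwise summation and allow only a renumbering of the hidden neurons, which has no effect under exact arithmetic. For a randomly initialized two-layer network with $d$ binary inputs and $p\ge3\log_2 d$ mantissa bits, width $4^p\,\mathrm{poly}(p,d)$ suffices for renumbering to produce every function that has a polynomial-size formula, up to a fixed scale. The factor $4^p$ is optimal up to a polynomial in $p$. In all three results, no weight is changed, no neuron is removed, and every term is added exactly once.
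\end{abstract}

\section{Introduction}

The classical theory of expressive power shows that a wide neural network can approximate any continuous function once its parameters are chosen appropriately \cite{cybenko,leshno}. Later work showed that much less freedom is enough. One may draw the weights at random and only prune them \cite{ramanujan,malach}, also when they are quantized \cite{kumar}, or only reassign the output weights among the neurons \cite{cai}. Each of these operations changes the real function defined by the network.

Computers do not evaluate this real function, and a recent line of work studies what they evaluate instead. Floating-point networks can represent arbitrary functions between floating-point domains \cite{park24,hwang25}. Since floating-point addition is not associative, such a statement depends on the \emph{reduction order}, the binary tree along which a sum is computed. Park, Hwang, Lee, and Park \cite{source} proved universality for every order and for inexact implementations of the usual activation functions: given an order and a target, suitable weights exist. In their proof the order is an obstacle, which is overcome by inserting zeros until the tree behaves like a left-to-right sum.

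In deployment, the choices are made the other way round. The weights come first, and a compiler or a library then picks the order. Even with a fixed summation algorithm, the effective order depends on how the hidden neurons are numbered, which is normally regarded as a symmetry of the network \cite{hecht}. It is known that these choices can matter. Reordering can flip the prediction at particular inputs \cite{shan}. Sz\'asz, B\'anhelyi, and Jelasity \cite{szasz} insert specially weighted neurons that detect the order and trigger a backdoor. M\"oller et al.\ \cite{moller} first move a decision boundary close to a few chosen inputs and then use permutations to make the prediction depend on the hardware. Transformers with designed weights can detect the order of their tokens through rounding \cite{transformer}. These works either choose the weights or concern individual inputs. They leave open which \emph{functions} a given network computes as its order varies.

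The existing constructions do not apply to this question. They use the weights to place exact constants and exact zeros at prescribed positions of a sum. In a frozen network, the terms are irregular functions of the input, and none of them may be dropped or repeated. Moreover, a single order has to produce the right rounding errors at all inputs at once.

\subsection{Contribution}

We show that the order of one sum is enough to program a wide network.

Our first contribution is a characterization (Theorem~\ref{thm:char}). For a wide layer of independent, symmetrically distributed neurons, only two invariants restrict what an order can compute: divisibility by a power of two, and proportionality by a signed power of two. This is an analogue of the Stone--Weierstrass theorem for floating-point addition. It implies that distinguishability, the condition used in \cite{source} when the weights are free, also governs universality when the weights are random and frozen (Corollary~\ref{cor:univ}).

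Our second contribution is a quantitative theorem for networks of any depth and with arbitrary weights (Theorem~\ref{thm:order}). Its main hypothesis can be checked by linear programming. It converts linear probes of the last hidden layer into an order that computes any Boolean formula in the probed attributes. With $p$ mantissa bits, a formula with $s$ gates and $L$ leaves needs width about $2^ps+L$, up to a logarithm and a factor measuring the strength of the probes.

Our third contribution concerns the permutation symmetry (Theorem~\ref{thm:perm} and Corollary~\ref{cor:poly}). Take a two-layer network with $d$ binary inputs and the standard uniform initialization, and evaluate it by pairwise summation. At width $4^p\,\mathrm{poly}(p,d)$, every function with a polynomial-size formula is obtained by renumbering the hidden neurons. All these renumbered networks define the same real function. We also show that $4^p$ is the right dependence on the precision (Lemma~\ref{lem:lower}).

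The orders that we construct are special, and the results say nothing about typical orders. Our constants are not optimized, and for float32 the required widths are far beyond current practice.

Several ingredients are known. Absorption and stagnation in long sums are classical \cite{higham}, and stagnation is used in \cite{transformer} to prove an impossibility result. Extracting information by adding and then subtracting a large number goes back at least to Dekker \cite{dekker}. Logic has been built from rounding errors with freely chosen constants in \cite{murphy,hwang25,interval,source}. The main technical step here is to manufacture exact constants from terms that we do not control, and, for pairwise summation, to do so in logarithmic depth.

\section{Preliminaries}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\one[\cdot]$ for the indicator of a statement. A \emph{power of two} is a number $2^k$ with $k\in\Z$, and $\D=\{\pm2^k:k\in\Z\}$. The domain $\X$ is a finite nonempty set. Operations on functions, and inequalities between them, are pointwise.

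A \emph{formula} is a rooted tree whose leaves are functions $\X\to\{0,1\}$ and whose internal nodes, including the root, are $\NOR$ gates. A gate has any number of inputs and outputs $1$ exactly when all of them are $0$. A formula is \emph{binary} if each gate has at most two inputs. On $\X=\{-1,1\}^d$, the \emph{literals} are the functions $(1\pm x_k)/2$. By Spira's theorem \cite{spira}, a function computed from literals by a tree of two-input Boolean gates with $L\ge2$ leaves has a binary formula of depth $O(\log L)$.

\subsection{Floating-Point Arithmetic}
We use the arithmetic of \cite{source}. The set $\F$ consists of the finite floats, including subnormal ones, with $p$ mantissa bits and $q$ exponent bits, where $2\le p\le2^{q-1}-3$. The exponents range from $\emin=2-2^{q-1}$ to $\emax=2^{q-1}-1$. The least positive float is $\omega=2^{\emin-p}$, and the unit roundoff is $u=2^{-p-1}$. We put $[a,b]_\F=[a,b]\cap\F$. The operations $\oplus,\ominus,\otimes$ round the exact result to the nearest float, with ties to even.

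Rounding is odd and nondecreasing. Unless it overflows, $a\oplus b$ equals $a+b$ rounded to $p+1$ significant bits, because sums in the subnormal range are exact. In that case
\begin{equation}\label{eq:one}
|(a\oplus b)-(a+b)|\le\min\{u|a+b|,\,|b|\}.
\end{equation}

\subsection{Reduction Orders}
A \emph{reduction order} $o$ for $n$ terms is a full binary tree whose leaves are labeled bijectively by $[n]$. Placing $t_j$ at leaf $j$ and $\oplus$ at each internal node gives the value $\Sigma(t;o)$. If $o$ has depth at most $\Delta$, $u\Delta\le1$, and $\sum_j|t_j|\le2^{\emax-1}$, then \eqref{eq:one} shows that no overflow occurs and that
\begin{equation}\label{eq:tree}
\Big|\Sigma(t;o)-\sum_jt_j\Big|\le\big((1+u)^\Delta-1\big)\sum_j|t_j|\le2u\Delta\sum_j|t_j|.
\end{equation}
For $n=2^H$, \emph{pairwise summation} is the perfect tree of depth $H$ with leaves $1,\dots,n$ from left to right.

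\subsection{Floating-Point Neural Networks with Frozen Weights}
Let $h_1,\dots,h_n:\X\to\F$ be the neurons of the last hidden layer of a network. They are evaluated in a fixed deterministic way that does not depend on their numbering. With output weights $v_j\in\F$, the \emph{terms} of the network are $g_j=v_j\otimes h_j$. The output under the order $o$ is
\[
\N_o(x)=\Sigma\big((g_1(x),\dots,g_n(x));o\big).
\]
We take the output bias to be zero; a nonzero bias is simply added to all the outputs below. If $n=2^H$ and $\pi$ is a permutation of $[n]$, we write $\N^\pi$ for the pairwise sum of $g_{\pi(1)},\dots,g_{\pi(n)}$. This is the output after the hidden neurons are renumbered, each keeping its own incoming and outgoing weights. Orders and permutations never depend on the input.

\section{Main Results}

We first characterize the representable functions when the width is unrestricted (Section~\ref{sec:char}). We then bound the width for arbitrary networks (Section~\ref{sec:order}) and for permutations of random networks (Section~\ref{sec:perm}). Lower bounds are in Section~\ref{sec:lower}.

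\subsection{Necessary and Sufficient Condition for Representability}\label{sec:char}

Floating-point addition preserves divisibility by a power of two and commutes with scaling by elements of $\D$. This leads to the following notion.

\begin{definition}[Compatibility]\label{def:compat}
Let $G$ be a set of functions $\X\to\F$. A function $f:\X\to\F$ is \emph{$G$-compatible} if, for all $x,x'\in\X$ and $\lambda\in\D$,
\begin{itemize}
\item[(i)] $f(x)\in\lambda\Z$ whenever $g(x)\in\lambda\Z$ for all $g\in G$, and
\item[(ii)] $f(x')=\lambda f(x)$ whenever $g(x')=\lambda g(x)$ for all $g\in G$.
\end{itemize}
\end{definition}

Our first theorem says that a wide random layer has no other invariants. The proof is in Section~\ref{sec:pfchar}.

\begin{theorem}\label{thm:char}
Let $\mu$ be a distribution on functions $g:\X\to\F$ with $|g|\le2^{\emax-p-2}$. Suppose that $\mu$ is invariant under $g\mapsto-g$ and that its support $G$ contains the zero function. Draw the $n=2^H$ terms independently from $\mu$. With probability tending to $1$ as $H\to\infty$, the following are equivalent for all $f:\X\to\F$ simultaneously:
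\begin{itemize}
\item[(a)] $f=\N^\pi$ for some permutation $\pi$;
\item[(b)] $f=\N_o$ for some reduction order $o$;
\item[(c)] $f$ is $G$-compatible.
\end{itemize}
\end{theorem}

The zero function belongs to $G$ whenever an output weight can round to zero. For common distributions, compatibility is no restriction at all.

\begin{corollary}\label{cor:univ}
Let the neurons of the last hidden layer be drawn independently from a fixed distribution with support $\mathcal H$, where $|h|\le2^{\emax-p-2}$ for all $h\in\mathcal H$. Suppose that $\mathcal H$ contains a constant function with absolute value in $(0,1]$. Let the network have $d_{\rm out}$ outputs, whose weights are drawn independently from a symmetric distribution with support $[-1,1]_\F$. Then the following are equivalent.
\begin{itemize}
\item For all distinct $x,x'\in\X$, some $h\in\mathcal H$ satisfies $h(x)\ne h(x')$.
\item With probability tending to $1$ as $n=2^H\to\infty$, every $f:\X\to\F^{d_{\rm out}}$ is computed under pairwise summation by some permutation of the last hidden layer.
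\end{itemize}
\end{corollary}

The first property is the distinguishability of \cite{source}, restricted to the neurons that the initialization can produce. For example, consider a two-layer ReLU network on $\X=[-1,1]_\F^d$, with weights and hidden biases drawn uniformly from $[-1,1]$ and rounded. If $d+1\le\min\{2^{p+1},2^{\emax-p-2}\}$, then $|h|\le d+1$, and $\mathcal H$ contains $1$ and all $\mathrm{ReLU}(\pm x_k)$. Hence one sufficiently wide draw represents every function on $\X$ through permutations. The width provided by this argument is astronomically large. The next two subsections give polynomial bounds by different constructions.

\subsection{Sufficient Width for Arbitrary Networks}\label{sec:order}

In this subsection nothing is assumed about the origin of the weights.

\begin{definition}[Decodability]
Let $B>0$ and $R\ge1$, and suppose that $|g_j|\le B$ for all $j$. A function $a:\X\to\{0,1\}$ is \emph{$(B,R)$-decodable} if, for each $\epsilon\in\{-1,1\}$, there exists $c\in[0,1]^n$ such that
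\[
\Big|\frac1n\sum_{j=1}^nc_jg_j(x)-\epsilon\,a(x)\frac BR\Big|\le\frac B{8R}\qquad\text{for all }x\in\X.
\]
\end{definition}

Thus a linear probe recovers $\pm a$ to within $1/8$, and $1/R$ measures the strength of its signal. The proof of the next theorem is in Section~\ref{sec:pforder}.

\begin{theorem}\label{thm:order}
Suppose that $|g_j|\le B$ for all $j$ and that the constant function $1$ is $(B,R)$-decodable. Let $s,L\ge1$ be integers, let $M=(2^{p+3}+1)s+L$, and assume that
\[
2nB\le2^{\emax},\qquad 2^p\ge32R\lceil\log_2n\rceil,\qquad n\ge768\,MR^2\ln(4M|\X|).
\]
Then there is a power of two $U$ with the following property. For every formula $\varphi$ with at most $s$ gates and at most $L$ leaves, all of them $(B,R)$-decodable, there is a reduction order $o$ such that $\N_o=U\varphi$ on $\X$. The same order gives the same output if each term is changed by at most $B/(128R)$ at each input.
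\end{theorem}

The last assertion shows that the order tolerates small changes of the weights and of the activation implementation. The proof is constructive: it solves the linear programs in the definition and samples from their solutions.

\subsection{Sufficient Width for Permutations of Random Networks}\label{sec:perm}

We now consider two-layer networks on $\X=\{-1,1\}^d$. Fix an activation implementation $\sigma$ and an order $o_d$ for the first layer. A neuron with bias $w_0$, weights $w_1,\dots,w_d$, and output weight $v$ has the term
\[
g(x)=v\otimes\sigma\big(\Sigma((w_1\otimes x_1,\dots,w_d\otimes x_d);o_d)\oplus w_0\big).
\]

\begin{condition}\label{cond:random}
The neurons are independent and identically distributed. The parameters $v,w_0,\dots,w_d$ of a neuron are independent, and each is a random magnitude times an independent uniform sign. Let $\xi_k$ be the product of the signs of $v$ and $w_k$. For some $B>0$ and $R\ge1$, we have $|g|\le B$ almost surely, and
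\[
\kappa_k:=\E[\xi_k\,g(1,\dots,1)]\ge B/R\qquad(0\le k\le d).
\]
\end{condition}

Here the distribution may depend on $n$, as it does in the usual initializations. The proof of the following theorem is in Section~\ref{sec:pfperm}.

\begin{theorem}\label{thm:perm}
There is an absolute constant $c$ with the following property. Assume Condition~\ref{cond:random}, let $\delta\in(0,1)$ and $\Lambda=d+\ln(8n/\delta)$, and suppose that
\begin{equation}\label{eq:format}
2nB\le2^{\emax}\qquad\text{and}\qquad2^p\ge cR\log_2n.
\end{equation}
Let $s,L,D\ge1$ be integers. Each statement below holds with probability at least $1-\delta$, for a deterministic power of two $U$.
\begin{itemize}
\item[(a)] If $n\ge c\,(2^ps+L)R^2\Lambda$, then every formula $\varphi$ over literals with at most $s$ gates and $L$ leaves satisfies $\N_o=U\varphi$ for some order $o$.
\item[(b)] If $n=2^H\ge c\,4^p\,2^{9D}R^2\Lambda^{13}$, then every binary formula $\varphi$ over literals of depth at most $D$ satisfies $\N^\pi=U\varphi$ for some permutation $\pi$.
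\end{itemize}
\end{theorem}

Condition~\ref{cond:random} holds for practical activation functions, including their inexact implementations.

\begin{lemma}\label{lem:init}
Let $\rho:\mathbb R\to\mathbb R$ be Lipschitz. Suppose that $\bar\rho(z)=\rho(z)-\rho(-z)$ is nondecreasing and has slope at least some $\gamma>0$ on $[-9,9]$. Let $\sigma$ satisfy
\begin{equation}\label{eq:impl}
|\sigma(z)-\rho(z)|\le Ku(1+|z|)\qquad\text{for }z\in[-7\sqrt d,7\sqrt d]_\F.
\end{equation}
Let the parameters be independent and symmetric as in Condition~\ref{cond:random}, with
\[
|w_k|\le3/\sqrt d,\quad\E|w_k|\ge1/(4\sqrt d),\quad|v|\le\alpha,\quad\E|v|\ge\alpha/4,
\]
where $2^{\emin}\le\alpha\le1$. There is a constant $c'$, depending only on $\rho$ and $K$, such that if $2^p\ge c'd^2$, then Condition~\ref{cond:random} holds with $R=c'd$ and some $B\le c'\alpha\sqrt d$.
\end{lemma}

Any bounded ulp error implies \eqref{eq:impl}. Combining Lemma~\ref{lem:init} with Theorem~\ref{thm:perm}(b) gives the result announced in the introduction. The lemma and the corollary are proved in Section~\ref{sec:pfinit}.

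\begin{corollary}\label{cor:poly}
Let $\rho$ be one of $\mathrm{Identity}$, $\mathrm{ReLU}$, $\mathrm{GELU}$, $\mathrm{Swish}$, $\mathrm{ELU}$, $\mathrm{SeLU}$, $\mathrm{Mish}$, $\mathrm{Sigmoid}$, and $\tanh$, and fix $K$ and $k$. There is a constant $c$ such that the following holds for all large $d$, all formats with $2^p\ge d^3$ and $\emax\ge cp$, and all $\sigma$ satisfying \eqref{eq:impl}.

There are powers of two $n\le4^p(pd)^c$ and $U$ with this property. Draw the weights and hidden biases of a two-layer network of width $n$ uniformly from $[-m^{-1/2},m^{-1/2}]$, where $m$ is the fan-in of the layer, and round them. With probability at least $1-2^{-d}$, every $f:\{-1,1\}^d\to\{0,1\}$ with a Boolean formula of size at most $d^k$ satisfies $\N^\pi=Uf$ for some permutation $\pi$.
\end{corollary}

For $p=\Theta(\log d)$ this width is polynomial in $d$. Renumbering can then achieve at polynomial width what retraining the output layer achieves only at exponential width under exact arithmetic. Indeed, all $2^d$ parity functions have formulas of size $O(d^2)$. On the other hand, affine combinations of $n$ fixed real features match all parities in sign only if $n+1\ge2^{d/2}$, by Forster's bound on the sign rank of the Hadamard matrix \cite{forster}.

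\subsection{Necessary Width}\label{sec:lower}

An exponential dependence on the precision cannot be avoided. The proof of the following lemma is in Section~\ref{sec:pflower}.

\begin{lemma}\label{lem:lower}
Assume Condition~\ref{cond:random}, $2nB\le2^{\emax}$, $n\ge R^2$, and $\Delta\sqrt n\le2^{p-1}/R$. For each $x\in\X$, with probability at least $1/15$, we have $\N_o(x)<0$ for all orders $o$ of depth at most $\Delta$.
\end{lemma}

Taking $\Delta=\log_2n$ shows that the conclusion of Theorem~\ref{thm:perm}(b) fails for $\delta<1/15$ when $R^2\le n\le4^{p-1}/(R\log_2n)^2$. For fixed $d$, $D$, $R$, and such $\delta$, the width at which permutations take control of the network is therefore $4^p$ up to a polynomial in $p$. For arbitrary orders, $\Delta=n$ gives a lower bound of order $2^{2p/3}$, against the upper bound of order $p2^p$. We leave this gap open.

The dependence of Theorem~\ref{thm:order} on the number of leaves is nearly optimal. Let $|\X|=N\ge2^p$, let the $h_j(x)$ be independent uniform bits, and let the $v_j$ be independent uniform signs. The probes $c_j=\one[v_j=\epsilon]$ and $c_j=\one[v_j(2h_j(z)-1)=\epsilon]$ have expected responses $\epsilon/4$ and $\epsilon\one[x=z]/4$. By Hoeffding's inequality, the constant $1$ and all point indicators are $(1,4)$-decodable with high probability once $n\ge c\log N$. One gate then yields every Boolean function on $\X$ at width $O(N\log N)$, provided that the format meets the first two assumptions of the theorem. Conversely, there are at most $(2n)^n$ orders up to commutativity, so width $\Omega(N/\log N)$ is necessary for any network.

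\section{Technical Lemmas on Floating-Point Addition}

In this section, $U\ge\omega$ is a power of two and $C=2^{p+1}U\le2^{\emax}$. A float $t$ is \emph{high} if $U/2<t\le U$, and \emph{low} if $|t|<U/2$.

\begin{lemma}\label{lem:stag}
Let $y,t\in\F$.
\begin{itemize}
\item[(a)] If $C/2<y\le C$ and $t$ is low, then $y\oplus t=y$.
\item[(b)] If $C/2\le y\le C$ and $t$ is high, then $y\oplus t=\min\{y+U,C\}$ and $C\ominus t=C-U$.
\item[(c)] If $-U/2\le t\le U$, then $C\oplus t=C$.
\item[(d)] The left-to-right sum of any $2^{p+2}$ high floats equals $C$.
\end{itemize}
\end{lemma}

\begin{proof}
The floats in $[C/2,C]$ are the multiples of $U$ in this interval. The next float is $C+2U$, and the ties at $C-U/2$ and $C+U$ are both resolved to $C$. This proves (a)--(c).

For (d), monotonicity and (c) show that no partial sum exceeds $C$. If $U=\omega$, all high floats equal $\omega$, and the first $2^{p+1}$ partial sums are exact. If $U\ge2\omega$, all multiples of $U/2$ in $[0,C/2]$ are floats, so by induction the $i$-th partial sum is at least $iU/2$ for $i\le2^{p+1}$. In both cases the sum is at least $C/2$ after $2^{p+1}$ terms. By (b), it reaches $C$ within $2^p$ further terms and stays there.
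\end{proof}

By (c) and monotonicity, a left-to-right sum of terms bounded by $U$ never leaves $[-C,C]$. Hence pairwise summation cannot be replaced by left-to-right summation in Theorem~\ref{thm:char}(a).

\begin{definition}[Carrying]
A function $T:\X\to\F$ \emph{carries} $a:\X\to\{0,1\}$ \emph{with sign} $\epsilon\in\{-1,1\}$ if $\epsilon T(x)$ is high where $a(x)=1$ and low where $a(x)=0$.
\end{definition}

\begin{lemma}\label{lem:gate}
Let $P=\epsilon C$ and $P'=-\epsilon C$. Suppose that $I$ carries the constant $1$ with sign $-\epsilon$, and that $T_1,\dots,T_r$ carry $a_1,\dots,a_r$ with sign $\epsilon$, where $r\ge0$. Then
\[
\big(\cdots((P\oplus I)\oplus T_1)\oplus\cdots\oplus T_r\big)\oplus P'=-\epsilon U\cdot\NOR(a_1,\dots,a_r).
\]
In particular, this function carries $\NOR(a_1,\dots,a_r)$ with sign $-\epsilon$.
\end{lemma}

\begin{proof}
By oddness we may take $\epsilon=1$. By Lemma~\ref{lem:stag}, the running sum is $C-U$ after the first addition. It stays there until the first high input, and it equals $C$ from then on. The last addition is exact.
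\end{proof}

\section{Proofs of the Necessary and Sufficient Condition}\label{sec:pfchar}

\subsection{The Functions Generated by Floating-Point Addition}

\begin{lemma}\label{lem:sw}
Let $G=-G$ be a nonempty set of functions $\X\to\F$ bounded by $B=2^{\emax-p-2}$. Let $\cA$ be the set of finite-valued functions computed by $\oplus$-trees with leaves in $G$, repetitions being allowed. Then $\cA$ is the set of $G$-compatible functions. Moreover, some $Q\in\cA$ satisfies $Q\oplus g=Q$ for all $g\in G$.
\end{lemma}

\begin{proof}
If the value of a tree is finite, then no addition in it overflows. Rounding to $p+1$ significant bits preserves $\lambda\Z$ and commutes with multiplication by $\lambda$, for every $\lambda\in\D$. Hence all members of $\cA$ are compatible.

For the converse, note that $\cA$ is closed under negation, and under $\oplus$, $\ominus$, and doubling when these do not overflow. Let $\cD$ be the set of $s\in\cA$ with $|s|\le B$ and with values in $\D\cup\{0\}$. All values in Steps 1--3 are at most $2^{p+2}B=2^{\emax}$ in magnitude.

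\emph{Step 1: every $g\in G$ is an exact sum of members of $\cD$.}
For $t\ne0$, let $\up t$ be the element of $\D$ with the sign of $t$ such that $|\up t|/2<|t|\le|\up t|$, and let $\up0=0$. Take $a\in\cA$ with $|a|\le B$, and let $b$ be the left-to-right sum of $2^{p+2}$ copies of $a$. Applying Lemma~\ref{lem:stag} with $U=|\up{a(x)}|$ at each $x$ with $a(x)\ne0$, we get
\[
b=2^{p+1}\up a\qquad\text{and}\qquad b\ominus(b\ominus a)=\up a.
\]
Thus $\up a\in\cD$. The subtraction $a\ominus\up a$ is exact, since its operands are within a factor of two, and its result is smaller than $a$ in magnitude wherever $a\ne0$. Repeating with this remainder, we reach zero after finitely many steps.

\emph{Step 2: masks.}
Let $s,t\in\cD$, $T=2^{p+1}t$, and $m=(T\oplus s)\ominus T$. We evaluate $m$ at a point.
\begin{itemize}
\item If $|s|<|t|$ or $s=t$, then $T\oplus s=T$ by Lemma~\ref{lem:stag}(c), and $m=0$.
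\item Otherwise $s=-t$ or $|s|\ge2|t|$. If $T+s$ is a float, then $m=s$. This covers $t=0$, $s=-t$, and $2|t|\le|s|\le2^p|T|$.
\item In the remaining case, $|s|\ge2^{p+1}|T|$ and $T+s$ is not a float. Then $T\oplus s=s$, so $m=s\ominus T\in\{s,(1-u)s\}$.
\end{itemize}
In the last two cases $\up m=s$. Hence $\cD$ contains
\begin{align*}
\cut(s,t)&:=s\ominus\up m=s\cdot\one[\,|s|<|t|\text{ or }s=t\,],\\
\less(s,t)&:=\cut(\cut(s,t),-t)=s\cdot\one[\,|s|<|t|\,].
\end{align*}
Define
\begin{equation}\label{eq:double}
s_0=s,\qquad s_{i+1}=s_i\oplus\less(s_i,t).
\end{equation}
This doubles $s_i$ exactly where $|s_i|<|t|$. The sequence stays in $\cD$ and stabilizes at a function $s_\infty$ that has the same zeros as $s$ and satisfies $|s_\infty|\ge|t|$ elsewhere. By Lemma~\ref{lem:stag}(c),
\[
(2^{p+2}s_\infty\oplus t)\ominus2^{p+2}s_\infty=t\cdot\one[s=0].
\]
Therefore $t\cdot\one[s=0]$ and $t\cdot\one[s\ne0]$ belong to $\cD$.

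\emph{Step 3: points that no mask separates.}
Write $x\sim x'$ if every member of $\cD$ vanishes at both points or at neither. Let $x\sim x'$, and let $s,t\in\cD$ be nonzero at $x$. After exchanging them if necessary, $t(x)=\epsilon2^ks(x)$ with $\epsilon=\pm1$ and $k\ge0$. Consider the sequence \eqref{eq:double}. The function $\less(s_i,t)$ is nonzero at $x$ exactly when $i<k$, so the same holds at $x'$. It follows that $s_k(x')=2^ks(x')$ and $|s_k(x')|\ge|t(x')|$. Also $\cut(s_k,\epsilon t)$ is nonzero at $x$, hence at $x'$, which forces $s_k(x')=\epsilon t(x')$. Thus $t(x')/t(x)=s(x')/s(x)$.

Consequently, there is one $\lambda\in\D$ such that $s(x')=\lambda s(x)$ for all $s\in\cD$. By Step 1, $g(x')=\lambda g(x)$ for all $g\in G$.

\emph{Step 4: assembly.}
Let $Y$ be a class of $\sim$ on which some $g\in G$ is nonzero, and fix $y\in Y$. Let $\lambda_y$ be the largest power of two such that $g(y)\in\lambda_y\Z$ for all $g\in G$. Some $g(y)$ is an odd multiple of $\lambda_y$, while $s(y)\in\lambda_y\Z$ for all $s\in\cD$. By Step 1 and negation, some $t\in\cD$ has $t(y)=\lambda_y$. For each $z\notin Y$, some $s\in\cD$ vanishes at exactly one of $y$ and $z$, and a mask from Step 2 sets $t(z)$ to zero without changing $t$ on $Y$. This gives $e_Y\in\cD$ with support $Y$ and $e_Y(y)=\lambda_y$.

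Now let $f$ be compatible. By (i), $r=f(y)/\lambda_y$ is an integer, and it has at most $p+1$ significant bits. By (ii) and Step 3, $f=re_Y$ on $Y$. We form $|r|e_Y$ by adding the functions $2^ie_Y$ that occur in the binary expansion of $|r|$. Every partial sum is a multiple of $\omega$, has at most $p+1$ significant bits, and is bounded by $|f|$, so all these additions are exact. Hence $re_Y\in\cA$. These functions have disjoint supports for different $Y$, and by (i), $f$ vanishes wherever all of $G$ vanishes. Adding them gives $f\in\cA$.

Finally, by Step 3, the function $\max_{g\in G}|\up g|$ equals $2^{k_Y}|e_Y|$ on $Y$ for some integer $k_Y\ge0$. By Lemma~\ref{lem:stag}(c), we may take $Q=2^{p+2}\sum_Y2^{k_Y}e_Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}
Clearly (a) implies (b), and (b) implies (c) by Lemma~\ref{lem:sw}. To derive (a) from (c), we must use each sampled term exactly once.

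For each compatible $f$, take a tree $T_f$ with leaves in $G$ and value $f$. For each nonzero $g\in G$, let $V_g$ be the tree $(Q\oplus g)\oplus(-Q)$, where the tree for $-Q$ is the tree for $Q$ with all leaves negated. It has value zero. Apart from one copy of $g$, its leaves come in opposite pairs. There are finitely many trees $T_f$ and $V_g$. Since $0\in G$, we can pad them with zero leaves to perfect trees of a common depth $J\ge1$ that does not depend on $n$.

With probability tending to $1$, each $g\in G$ occurs $n\mu(g)\pm n^{2/3}$ times among the terms. Assume this, and let $f$ be compatible. Set aside terms for one copy of $T_f$. Whenever a nonzero $g$ now occurs $r>0$ times more often than $-g$, set aside terms for $r$ copies of $V_g$. Since $\mu(g)=\mu(-g)$, this uses $O(n^{2/3})$ terms in total, and they are available when $n$ is large.

Among the remaining terms, $g$ and $-g$ occur equally often for each $g\ne0$. The number of remaining zeros is even, because $n$ and $2^J$ are even. We place the trees that were set aside in consecutive intervals of length $2^J$, starting from the first position. We fill the other positions with sibling pairs $(g,-g)$ and $(0,0)$. Everything outside $T_f$ evaluates to zero, so the pairwise sum is $f$. \qed

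\subsection{Proof of Corollary~\ref{cor:univ}}
If all $h\in\mathcal H$ agree at two distinct inputs, so do all outputs, and universality fails. Conversely, suppose that $\mathcal H$ distinguishes the inputs. We apply Theorem~\ref{thm:char} on the domain $\X\times[d_{\rm out}]$ to the terms $g(x,i)=v_i\otimes h(x)$.

Let $\beta$ be the constant in $\mathcal H$, and let $v\le1$ be the least positive float with $v\otimes\beta\ne0$. Either $v=\omega$, or its predecessor $v^-$ satisfies $v\le2v^-$ and $v^-|\beta|\le\omega/2$. In both cases $v|\beta|\le\omega$, so $v\otimes\beta=\pm\omega$. Thus, for each $i$, the set $G$ contains the function that equals $\omega$ on $\X\times\{i\}$ and zero elsewhere.

It follows that the premise of Definition~\ref{def:compat}(i) forces $|\lambda|\le\omega$. The premise of (ii) for $(x,i)$ and $(x',i')$ forces $i=i'$ and $\lambda=1$, and the terms with $v_i=1$ then force $x=x'$. Hence every function is compatible. \qed

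\section{Proof of the Sufficient Width for Arbitrary Networks}\label{sec:pforder}

We prove Theorem~\ref{thm:order}. Put $\Lambda_0=\ln(4M|\X|)$, and let $U$ be the power of two in $[512RB\Lambda_0,1024RB\Lambda_0)$. Some term is nonzero, so $U>2B\ge2\omega$. The assumptions also give $C=2^{p+1}U\le nB\le2^{\emax}$.

\emph{Step 1: requests.}
Give the root of $\varphi$ the sign $+1$, and give every other node the sign opposite to that of its parent. We implement each gate by Lemma~\ref{lem:gate}, producing $P$ and $P'$ by Lemma~\ref{lem:stag}(d). A gate then needs $2^{p+3}+1$ sums that carry the constant $1$ with prescribed signs. A leaf needs one sum that carries its function with the sign of the leaf. This gives at most $M$ requests $(a_i,\epsilon_i)$, in which each $a_i$ is decodable. Let $c^{(i)}\in[0,1]^n$ be a probe for $(a_i,\epsilon_i)$.

\emph{Step 2: disjoint blocks.}
Let $\theta=3UR/(4nB)$. The lower bound on $n$ gives $M\theta\le1$. Independently for each $j$, we assign term $j$ to block $i$ with probability $\theta c^{(i)}_j$, and we leave it unassigned with the remaining probability.

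Fix $i$ and $x$. The exact sum of block $i$ at $x$ has expectation within $3U/32$ of $\frac34\epsilon_ia_i(x)U$. Its variance is at most $\theta nB^2=\frac34URB$. By Bernstein's inequality, it deviates from its expectation by more than $U/16$ with probability at most
\[
2\exp\Big(-\frac{(U/16)^2}{2(\frac34URB+\frac1{48}UB)}\Big)\le2\exp\Big(-\frac U{512RB}\Big)\le2e^{-\Lambda_0}.
\]
The expected size of the block is at most $UR/B$. By the Chernoff bound, its size exceeds $2UR/B$ with probability at most $e^{-UR/(3B)}\le e^{-\Lambda_0}$. Since $M(2|\X|+1)e^{-\Lambda_0}<1$, some assignment avoids all these events, and we fix it.

We add the terms of each block along a tree of depth at most $\lceil\log_2n\rceil$. By \eqref{eq:tree}, the rounding error is at most $2u\lceil\log_2n\rceil\cdot2UR\le U/16$. The computed sum is therefore within $7U/32<U/4$ of $\frac34\epsilon_ia_iU$ on all of $\X$, so it carries $a_i$ with sign $\epsilon_i$. A block can be empty only if it belongs to a leaf that is identically zero, and we omit such a leaf.

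\emph{Step 3: the unassigned terms.}
Each unassigned term is low at every input, since $B<U/2$. It thus carries the constant $0$ with either sign. We append all unassigned terms as further inputs of the root gate. The resulting tree uses every term exactly once, and Lemma~\ref{lem:gate} shows that its value is $U\varphi$.

If the terms change by at most $B/(128R)$, the exact sum of a block changes by at most $U/64$, and the bound on its rounding error grows by at most $U/2048$. The total error remains below $U/4$, and the unassigned terms remain low. Hence the output is unchanged. \qed

\section{Proofs of the Results on Random Networks}\label{sec:pfperm}

We put $x_0=1$ and $g_*=g(1,\dots,1)$. Replacing each $w_i$ by $x_iw_i$ preserves the distribution of a neuron, and so does replacing $v$ by $-v$. Multiplication by $\pm1$ is exact. Hence, for all $x\in\X$ and $0\le k\le d$, we have the equalities in distribution
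\begin{equation}\label{eq:sym}
(\xi_k,g(x))\overset{d}{=}(\xi_k,x_kg_*)\qquad\text{and}\qquad(\xi_k,g_*)\overset{d}{=}(-\xi_k,-g_*).
\end{equation}
These hold exactly, whatever rounding errors occur in the first layer.

\subsection{Proof of Theorem~\ref{thm:perm}(a)}
By \eqref{eq:sym}, $\E[\one[\xi_k=\epsilon]\,g(x)]=\epsilon x_k\kappa_k/2$. Let $a=(1+\eta x_k)/2$ with $\eta=\pm1$; the case $k=0$, $\eta=1$ is the constant $1$. Give each neuron the coefficient
\[
\frac B{2R\kappa_0}\one[\xi_0=\epsilon]+\frac B{2R\kappa_k}\one[\xi_k=\epsilon\eta]\in[0,1].
\]
The expected product of this coefficient and $g(x)$ is $\epsilon a(x)B/(2R)$. By Hoeffding's inequality, the average over the neurons differs from this by more than $B/(16R)$ with probability at most $2e^{-n/(512R^2)}$. There are $4(d+1)2^d$ choices of $(k,\eta,\epsilon,x)$. For large $c$, the constant $1$ and all literals are thus $(B,2R)$-decodable with probability at least $1-\delta$. Moreover $M\le9(2^ps+L)\le n$, so $\ln(4M|\X|)\le\Lambda$. Theorem~\ref{thm:order} now applies. \qed

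\subsection{Concentration of Pairwise Sums}

Lemma~\ref{lem:stag}(d) uses depth of order $2^p$, whereas pairwise summation offers only depth $\log_2n$. We will instead steer a pairwise sum to within $O(\log\Lambda)$ ulps of $C$, so that a short chain completes the work. The bound \eqref{eq:tree} is too weak to give the factor $4^p$, because it loses an ulp at every level. The next lemma shows that only the last few levels have to be paid for.

For $0\le k\le d$ and $\theta\in[0,1]$, let $Z_0$ be the value $g_*$ of a neuron whose distribution has density $1+\theta\xi_k/2$ with respect to the original one. Let $Z_{j+1}=Z_j\oplus Z_j'$, where $Z_j'$ is an independent copy of $Z_j$.

\begin{lemma}\label{lem:tune}
There is an absolute integer constant $A$ with the following property. Assume Condition~\ref{cond:random} and \eqref{eq:format} with $c$ large enough. Let $1\le\ell\le J\le\log_2n$ be integers, and put
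\[
W=A+2\ell,\qquad\zeta=8\cdot2^{(J+\ell)/2}B.
\]
For every $k$ and every $y\in[0,2^JB/(4R)]$, there exists $\theta\in[0,1]$ such that
\[
\Pr\big(|Z_J-y|>Wuy+\zeta\big)\le\exp(-2^{\ell-1}).
\]
\end{lemma}

\begin{proof}
For a bounded random variable $Y$, let $\tau(Y)$ be the least $\tau\ge0$ such that $\E e^{t(Y-\E Y)}\le e^{t^2\tau^2/2}$ for all real $t$. We use the following standard facts.
\begin{itemize}
\item $\tau$ is subadditive, by H\"older's inequality, and $\tau^2$ is subadditive for independent variables.
\item $\mathrm{Var}(Y)\le\tau(Y)^2$, and $|Y|\le B$ implies $\tau(Y)\le B$.
\item There is an absolute constant $c_0\ge1$ such that $|Y'|\le|Y|$ implies $\tau(Y')\le c_0(|\E Y|+\tau(Y))$.
\end{itemize}
The last fact holds because $\tau(Y)$ is equivalent to the sub-Gaussian norm $\|Y-\E Y\|_{\psi_2}$, this norm is monotone in the absolute value, and centering increases it by at most a constant factor \cite[Proposition~2.5.2 and Lemma~2.6.8]{vershynin}.

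\emph{Step 1: fluctuations.}
Let $m_j=|\E Z_j|$ and $\tau_j=\tau(Z_j)$. No overflow occurs, by \eqref{eq:format}. By \eqref{eq:one}, $Z_{j+1}$ differs from $Z_j+Z_j'$ by at most $u|Z_j+Z_j'|$. Hence
\begin{align*}
m_{j+1}&\ge2m_j-u(2m_j+\sqrt2\,\tau_j),\\
\tau_{j+1}&\le\sqrt2\,\tau_j+c_0u(2m_j+\sqrt2\,\tau_j).
\end{align*}
Put $c_1=10c_0$ and $\beta=\sqrt2(1+2c_0u)$. For large $c$, we have $u\le1/10$, $\beta\le\frac95-2u$, and $(1+2c_0u)^J\le2$. Therefore
\begin{align*}
\tau_{j+1}-c_1um_{j+1}&\le\sqrt2(1+c_0u+c_1u^2)\tau_j-(\tfrac95-2u)c_1um_j\\
&\le\beta(\tau_j-c_1um_j).
\end{align*}
Since $\tau_0\le B$, we obtain, for every $\theta$ and every $j\le J$,
\begin{equation}\label{eq:tau}
\tau_j\le c_1um_j+2\cdot2^{j/2}B.
\end{equation}

\emph{Step 2: the mean.}
Let $r=J-\ell$. The expectation $\E Z_r$ is a polynomial in $\theta$. It vanishes at $\theta=0$, by symmetry. At $\theta=1$ we have $\E Z_0=\kappa_k/2$, so \eqref{eq:tree} and \eqref{eq:format} give
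\[
\E Z_r\ge2^r(\kappa_k/2-2urB)\ge2^rB/(4R).
\]
By the intermediate value theorem, we can choose $\theta$ with $\E Z_r=2^{-\ell}y$. This choice compensates for the rounding bias of the first $r$ levels.

\emph{Step 3: the last $\ell$ levels.}
The variable $Z_J$ is the pairwise sum of $2^\ell$ independent copies $Z^{(i)}$ of $Z_r$. Let $S=\sum_i|Z^{(i)}-2^{-\ell}y|$. If $\tau_r=0$, then $S=0$. Otherwise $\E\exp(|Z^{(i)}-2^{-\ell}y|/\tau_r)\le2e^{1/2}$, and Markov's inequality gives
\[
\Pr(S>2^{\ell+1}\tau_r)\le(2e^{-3/2})^{2^\ell}\le\exp(-2^{\ell-1}).
\]
Outside this event, \eqref{eq:tau} gives $S\le2c_1uy+\zeta/2$. By \eqref{eq:tree},
\[
|Z_J-y|\le S+2u\ell(y+S)\le2S+2u\ell y\le(4c_1+2\ell)uy+\zeta.
\]
We take $A=\lceil4c_1\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:perm}(b)}

\emph{Step 1: parameters.}
Choose the integer $\ell$ with $2\Lambda\le2^\ell<4\Lambda$, and put
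\[
W=A+2\ell,\qquad\Delta=3D+2W+9,\qquad J=H-\Delta,\qquad\zeta=8\cdot2^{(J+\ell)/2}B.
\]
Let $U$ be the power of two in $[2^{\Delta+8}\zeta,2^{\Delta+9}\zeta)$, and let $C=2^{p+1}U$. Since $2^{3\Delta+\ell}=O(2^{9D}\Lambda^{13})$, the assumption on $n$ gives, for large $c$,
\[
2^J\ge2^{2p+2\Delta+\ell+30}R^2.
\]
It follows that $J\ge\ell$ and
\[
C<2^{p+\Delta+13}\,2^{(J+\ell)/2}B\le2^JB/(4R)\le2^{\emax}.
\]
Also $U\ge B\ge\omega$. Finally $W\le\Delta\le H$, so \eqref{eq:format} gives $uW\le u\Delta\le1/16$. In particular, $2W+2<2^p$.

\emph{Step 2: pools and blocks.}
Divide the neurons into $2^{\Delta-1}$ \emph{pools}, each consisting of $2^J$ ordered pairs. Given $(k,\theta)$, we split a pool as follows. Independently for each pair, with probability $\theta$, we swap its members if the second has the larger value of $\xi_k$. The first members then form the \emph{block of sign $+1$}, and the second members form the \emph{block of sign $-1$}. The \emph{value} of a block is the pairwise sum of its terms.

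Within the block of sign $\epsilon$, the neurons are independent and have density $1+\epsilon\theta\xi_k/2$ with respect to the original distribution. By \eqref{eq:sym} and oddness, the value of this block at $x$ is distributed as $\epsilon x_kZ_J$. The two blocks of a pool are dependent, but we only use a union bound.

We use $d+3$ \emph{kinds} of splitting. Each is specified by a pair $(k,y)$, with $\theta$ given by Lemma~\ref{lem:tune}:
\begin{itemize}
\item the \emph{zero} kind, with $k=0$ and $y=0$;
\item \emph{kind $k$}, for $0\le k\le d$, with $y=3U/8$;
\item the \emph{large} kind, with $k=0$ and $y=C-(W+1)U$.
\end{itemize}
We prepare one splitting of each kind for each pool. Except with probability $n(d+3)2^de^{-\Lambda}\le\delta$, every prepared block satisfies
\begin{equation}\label{eq:good}
|\text{value at }x-\epsilon x_ky|\le Wuy+\zeta\qquad\text{for all }x\in\X.
\end{equation}
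We assume this event, which does not depend on $\varphi$. The conclusion of the theorem concerns only the network, so the auxiliary randomness of the swaps does no harm.

\emph{Step 3: from schemes to permutations.}
A \emph{scheme} is a full binary tree in which each leaf is labeled by a nonzero kind and a sign. It is \emph{balanced} if each kind occurs equally often with the two signs.

Consider a balanced scheme of depth at most $\Delta$. Replace each leaf at depth $i$ by a perfect tree of depth $\Delta-i$, in which one leaf keeps the label and all other leaves have the zero kind. This gives a perfect tree of depth $\Delta$. The number of zero leaves is even, and we give half of them each sign. The $2^\Delta$ leaves can now be matched into pairs of the same kind and opposite signs. We assign one pool to each pair, split it according to that kind, and place its two blocks at the two leaves. Every neuron is used exactly once, in a perfect tree of depth $\Delta+J=H$. This defines a permutation $\pi$, and $\N^\pi$ is obtained by evaluating the scheme on the padded blocks.

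We next bound the effect of the padding. By \eqref{eq:good}, each zero block has magnitude at most $\zeta$. Padding successively adds to a block several sums of zero blocks. By \eqref{eq:tree}, their magnitudes total at most $2\cdot2^\Delta\zeta\le U/128$. By \eqref{eq:one}, they change the value of the block by at most $U/64$. Hence the following hold at every input.
\begin{itemize}
\item[(P1)] A padded block of kind $k$ and sign $\epsilon$ is within $\frac{3U}{128}+\frac U{256}+\frac U{64}<\frac U{16}$ of $\frac38\epsilon x_kU$.
\item[(P2)] A padded large block of sign $\epsilon$ has a value in $\epsilon\cdot[C-(2W+2)U,\,C]$.
\end{itemize}
For (P2), the claim holds before padding by \eqref{eq:good}, because $uC=U$ and $\zeta\le U$. The interval lies in $(C/2,C]$, so the padding has no effect by Lemma~\ref{lem:stag}(a).

\emph{Step 4: a scheme for each formula.}
We write $\overline T$ for the scheme $T$ with all signs reversed. Since (P1) and (P2) are symmetric in the sign, every conclusion drawn from them about the value of $T$ also holds for the negative of the value of $\overline T$.

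Consider the sum of a block of kind $0$ and sign $+1$ and a block of kind $k$ and sign $\eta$. By (P1), it is within $U/8+uU<U/4$ of $\frac34U(1+\eta x_k)/2$. It therefore carries $(1+\eta x_k)/2$ with sign $+1$. This gives schemes of depth $1$ for all literals. For $k=0$ and $\eta=1$, it gives a scheme $I$ that carries the constant $1$.

Let $P$ be the scheme that starts from a large block of sign $+1$ and adds $2W+2$ copies of $I$ from left to right. Its depth is $2W+3$. By (P2) and Lemma~\ref{lem:stag}(b), its value is exactly $C$ at every input. Hence $\overline P$ has the value $-C$.

We now apply Lemma~\ref{lem:gate} recursively, using $P,\overline P,I,\overline I$ and reversing signs where needed. In a gate with at most two inputs, the inputs lie at depth at most $3$ and the constants at depth at most $4$. By induction, every binary formula of depth $i$ is carried, with either sign, by a scheme of depth at most $3i+2W+4$. In particular, some scheme $T$ of depth at most $3D+2W+7$ carries $1-\varphi=\NOR(\varphi)$ with sign $+1$.

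\emph{Step 5: balancing.}
The scheme $T$ need not be balanced. Consider instead
\[
\Big(\big((\overline P\oplus\overline I)\oplus I\big)\oplus\overline T\Big)\oplus(P\oplus T).
\]
This scheme is balanced and has depth at most $\Delta$. By Lemma~\ref{lem:stag}(c), $\overline P\oplus\overline I$ has the value $-C$, and $P\oplus T$ has the value $C$. Lemma~\ref{lem:gate}, with $\epsilon=-1$ and the single input $\overline T$, shows that the whole scheme has the value $U\cdot\NOR(1-\varphi)=U\varphi$. By Step 3, some permutation satisfies $\N^\pi=U\varphi$. \qed

\subsection{Proofs of Lemma~\ref{lem:init} and Corollary~\ref{cor:poly}}\label{sec:pfinit}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Implicit constants depend only on $\rho$ and $K$. Let $z=\sum_{i=0}^dw_ix_i$, and let $\tilde z$ be its computed value. Since $\sum_i|w_i|\le6\sqrt d$, \eqref{eq:tree} gives $|\tilde z-z|\le12ud^{3/2}\le1$. By \eqref{eq:impl} and the Lipschitz property,
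\[
|\sigma(\tilde z)-\rho(z)|=O(ud^{3/2})\qquad\text{and}\qquad|\sigma(\tilde z)|=O(\sqrt d).
\]
No overflow occurs, because $2^{\emax}>2^p\ge c'd^2$. The multiplication by $v$ has error at most $u|v\sigma(\tilde z)|+\omega/2$, and $\omega/2\le u\alpha$. Hence
\[
|g(x)-v\rho(z)|=O(\alpha ud^{3/2}),
\]
and we may take $B$ to be a constant multiple of $\alpha\sqrt d$.

Now let $x=(1,\dots,1)$ and $S=z-w_k$. The variable $S$ is symmetric and independent of $w_k$, so
\[
\E[\xi_kv\rho(z)]=\tfrac14\,\E|v|\cdot\E\big[\bar\rho(S+|w_k|)-\bar\rho(S-|w_k|)\big].
\]
The expression in brackets is nonnegative, and it is at least $2\gamma|w_k|$ when $|S|\le6$. Since $\mathrm{Var}(S)\le9$, this event has probability at least $3/4$. Thus
\[
\kappa_k\ge\frac{3\gamma\alpha}{128\sqrt d}-O(\alpha ud^{3/2})\ge\frac{\gamma\alpha}{64\sqrt d}
\]
when $c'$ is large. This gives $B/\kappa_k=O(d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
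All the listed functions are Lipschitz. For ReLU, GELU, and Swish, $\bar\rho(z)=z$. The identity, ELU, SeLU, Sigmoid, and $\tanh$ are increasing, with slopes bounded away from zero on $[-9,9]$. For $\mathrm{Mish}(z)=z\tanh(\ln(1+e^z))$, differentiation gives $\rho'(z)\ge\tanh(\ln2)=3/5$ for $z\ge0$, and $\rho'(z)\ge ze^z\ge-1/e$ for $z\le0$. Hence $\bar\rho'\ge1/5$. Lemma~\ref{lem:init} thus applies to every listed function.

By Spira's theorem, the functions in question have binary formulas of depth $D=O(\log d)$. Take $\delta=2^{-d}$, and let $n$ be the least power of two that is at least $4^p(pd)^{c_2}$, for a constant $c_2$. Since $d\le2^{p/3}$, we have $\log_2n=O(p)$, so $\Lambda\le(pd)^2$ for large $d$. For large $c$, the assumption $\emax\ge cp$ ensures that $n^{-1/2}\ge2^{\emin}$. The rounded uniform distributions then satisfy the hypotheses of Lemma~\ref{lem:init} with $\alpha=\frac32n^{-1/2}$, so $R=O(d)$ and $nB=O(\sqrt{nd})$.

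The width assumption of Theorem~\ref{thm:perm}(b) now holds for a suitable $c_2$ that depends only on $k$. Furthermore, $R\log_2n=O(dp)=o(2^p)$, and $2nB\le2^{\emax}$ when $c$ is large in terms of $c_2$. Hence \eqref{eq:format} holds, and Theorem~\ref{thm:perm}(b) gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{sec:pflower}
Let $S=\sum_jg_j(x)$ be the exact sum, and let $\nu=\E[g(x)^2]$. By \eqref{eq:sym}, $S$ is symmetric and $\nu\ge\kappa_0^2\ge B^2/R^2$. Since $n\ge R^2$,
\[
\E S^2=n\nu\qquad\text{and}\qquad\E S^4\le3n^2\nu^2+nB^2\nu\le4n^2\nu^2.
\]
The Paley--Zygmund inequality gives $\Pr(S^2>n\nu/4)\ge9/64$. Hence $S<-\sqrt nB/(2R)$ with probability at least $9/128>1/15$. By \eqref{eq:tree}, every order of depth at most $\Delta$ satisfies
\[
|\N_o(x)-S|\le2^{-p}\Delta nB\le\sqrt nB/(2R),
\]
which proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{cai} Y.~Cai, G.~Chen, and Z.~Qiao. Neural networks trained by weight permutation are universal approximators. arXiv:2407.01033, 2024.

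\bibitem{cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Mathematics of Control, Signals, and Systems}, 2:303--314, 1989.

\bibitem{dekker} T.~J. Dekker. A floating-point technique for extending the available precision. \emph{Numerische Mathematik}, 18:224--242, 1971.

\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65:612--625, 2002.

\bibitem{hecht} R.~Hecht-Nielsen. On the algebraic structure of feedforward network weight spaces. In \emph{Advanced Neural Computers}. Elsevier, 1990.

\bibitem{higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem{interval} G.~Hwang, W.~Lee, Y.~Park, S.~Park, and F.~Saad. Floating-point neural networks are provably robust universal approximators. In \emph{CAV}, 2025. arXiv:2506.16065.

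\bibitem{hwang25} G.~Hwang, Y.~Park, W.~Lee, and S.~Park. Floating-point neural networks can represent almost all floating-point functions. In \emph{ICML}, 2025.

\bibitem{kumar} A.~Kumar and E.~Natale. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860, 2026.

\bibitem{leshno} M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem{malach} E.~Malach, G.~Yehudai, S.~Shalev-Shwartz, and O.~Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. In \emph{ICML}, 2020.

\bibitem{moller} J.~M\"oller, E.~Imgrund, T.~Eisenhofer, and K.~Rieck. Hardware-triggered backdoors. arXiv:2601.21902, 2026.

\bibitem{murphy} T.~Murphy VII. GradIEEEnt half decent. In \emph{SIGBOVIK}, 2023.

\bibitem{transformer} S.~Park, Y.~Park, and G.~Hwang. On the expressive power of floating-point transformers. arXiv:2601.16450, 2026.

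\bibitem{park24} Y.~Park, G.~Hwang, W.~Lee, and S.~Park. Expressive power of ReLU and step networks under floating-point operations. \emph{Neural Networks}, 2024. arXiv:2401.15121.

\bibitem{source} Y.~Park, G.~Hwang, W.~Lee, and S.~Park. Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704, 2026.

\bibitem{ramanujan} V.~Ramanujan, M.~Wortsman, A.~Kembhavi, A.~Farhadi, and M.~Rastegari. What's hidden in a randomly weighted neural network? In \emph{CVPR}, 2020.

\bibitem{shan} S.~Shanmugavelu et al. Robustness of deep learning classification to adversarial input on GPUs: Asynchronous parallel accumulation is a source of vulnerability. Preprint, 2025.

\bibitem{spira} P.~M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In \emph{Proceedings of the Fourth Hawaii International Symposium on System Sciences}, pages 525--527, 1971.

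\bibitem{szasz} A.~Sz\'asz, B.~B\'anhelyi, and M.~Jelasity. No soundness in the real world: On the challenges of the verification of deployed neural networks. In \emph{ICML}, 2025. arXiv:2506.01054.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
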